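\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ov}{\overline}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Sharp Bounds for Real-Valued Complex Polynomials and a Banach Theorem
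for All Conjugate Partial-Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Li and Zhang showed that a polynomial in complex variables and their
conjugates is real-valued exactly when its coefficients are conjugate
symmetric. They extended Banach's theorem to the resulting conjugate
partial-symmetric tensors under a sum-of-squares assumption. We strengthen
both results. For tensors of order $2d$, the characterization is stable with
best constant $2^{d-1}$. We determine all values of the spectral norm that are
compatible with given extreme eigenvalues; in particular, Banach's identity
holds for every nonnegative quartic form. Our main theorem needs no positivity.
When each argument is paired with its conjugate, Banach's theorem holds up to a
factor $C\sqrt d$, where $C$ is an absolute constant, and the order $\sqrt d$
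is optimal. For general arguments, a pair at angle $\theta$ costs a further
factor $1+\sin\theta$.
\end{abstract}

\section{Introduction}

This paper concerns the extent to which the values of a polynomial in $x$ and
$\ov x$ control its coefficient tensor. Such polynomials are objective functions
in signal processing~\cite{ADJZ13} and expectation values in quantum
physics~\cite{DFLW17}. Jiang, Li and Zhang~\cite[Theorem 3.1]{JLZ16} proved that
they are real-valued if and only if conjugate monomials have conjugate
coefficients. For forms of degree $d$ in each of $x$ and $\ov x$, this says that
the coefficient tensor $\F$ is conjugate partial-symmetric (CPS), a higher order
analogue of being Hermitian. The statement is qualitative, and it suggests a
first question: {\em How far from CPS can the tensor of a nearly real-valued
polynomial be?}

The question is tied to Banach's theorem~\cite{B38}, by which a symmetric
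multilinear form on a Hilbert space has the same norm as its restriction to the
diagonal. For a CPS tensor, the corresponding identity would equate the spectral
norm $\|\F\|_\sigma$ with $\rho(\F)$, the largest absolute value of the form on
the unit sphere. It is proved in~\cite[Theorem 5.5]{JLZ16} when the form is a sum
of squared moduli of holomorphic forms, and \cite[Example 5.1]{JLZ16} shows that
it can fail otherwise. This leads to a second question: {\em What is the correct
form of Banach's theorem for an arbitrary CPS tensor?}

Later work on these tensors includes rank-one decompositions by Fu, Jiang and
Li~\cite{FJL18}, and two-vector formulas for the spectral and nuclear norms by
Derksen et al.~\cite[Theorem 5.2]{DFLW17}; see also Friedland~\cite{F25}. The
polarization identities of~\cite{JLZ14,FJL16} recover the multilinear form from
its diagonal, at a cost exponential in $d$. Complexification inequalities for
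real forms~\cite{S74,MST99} also give exponential bounds. Subexponential
polarization constants are known for holomorphic forms on a fixed
finite-dimensional normed space, by Dimant, Galicer and
Rodr\'iguez~\cite{DGR19}. That result does not cover conjugate variables and is
not uniform in the dimension.

Our main result, Theorem~\ref{thm:main}, shows that for all unit vectors
\begin{equation}\label{eq:intro}
|\F(\ov{y^1},\dots,\ov{y^d},z^1,\dots,z^d)|\le
C\sqrt d\;\rho(\F)\prod_{k=1}^d(1+\sin\theta_k),
\qquad \theta_k=\arccos|(y^k)^\HH z^k|,
\end{equation}
where $C$ is independent of the tensor, its order and its dimension. For paired
arguments, $y^k=z^k$, the loss is only $C\sqrt d$, and this order cannot be
lowered. The best bound that we know how to derive for this case from earlier
results is $2^{-d}\binom{2d}{d}\sim2^d/\sqrt{\pi d}$. For the spectral norm
itself we prove
\[
\rho(\F)\le\|\F\|_\sigma\le\max\{\rho(\F),\,2^{d-2}(\lmax-\lmin)\},
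\]
where $\lmin$ and $\lmax$ are the extreme C-eigenvalues, and we show that every
value in this range occurs.

Section~\ref{sec:prep} fixes the notation. Section~\ref{sec:real} answers the
first question by classical one-variable methods. Sections~\ref{sec:eig}
and~\ref{sec:banach} answer the second, and most of the work lies in
Section~\ref{sec:banach}. Two applications follow in Section~\ref{sec:app}, and
Section~\ref{sec:con} gives a summary.

\section{Preparation}\label{sec:prep}

We assume $n\ge2$ and $d\ge1$. Vector norms are Euclidean, $e_1,e_2,\dots$ is
the standard basis, and $A\preceq A'$ means that $A'-A$ is positive
semidefinite. The letter $C$ denotes an absolute constant that may change from
line to line.

\subsection{Conjugate polynomials and their tensors}\label{sec:tensor}

A tensor $\F\in\C^{n^{2d}}$ is {\em partial-symmetric} (PS) if it is symmetric in
its first $d$ indices and in its last $d$ indices. For index tuples $I,J$ of
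length $d$, put $(\F^\HH)_{IJ}=\ov{\F_{JI}}$. A PS tensor is {\em CPS} if
$\F=\F^\HH$. We write
\[
\F[y^1,\dots,y^d;z^1,\dots,z^d]:=\F(\ov{y^1},\dots,\ov{y^d},z^1,\dots,z^d),
\qquad \F[y;z]:=\F[y,\dots,y;z,\dots,z].
\]
Then $\F^\HH[y;z]=\ov{\F[z;y]}$.

A form $\sum_{|\alpha|=|\beta|=d}a_{\alpha,\beta}\ov x^\alpha x^\beta$ equals
$\F[x;x]$ for the PS tensor with entries
$\F_{IJ}=a_{\alpha,\beta}/\big(\binom d\alpha\binom d\beta\big)$. Here $\alpha$
and $\beta$ record the multiplicities of the indices in $I$ and $J$, and
$\binom d\alpha$ is a multinomial coefficient. We obtain $\F[y;z]$ by replacing
$\ov x$ with $\ov y$ and $x$ with $z$. For instance, the tensor $\I$ of
$\|x\|^{2d}$ satisfies $\I[y;z]=(y^\HH z)^d$.

Any polynomial $f$ in $x\in\C^{n-1}$ and $\ov x$, of degree at most $d$ in each,
can be homogenized in $x$ and in $\ov x$ separately. This gives a PS tensor,
{\em the tensor of $f$}, with $f(x)=\F\big[\binom1x;\binom1x\big]$. It is CPS
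exactly when conjugate monomials of $f$ have conjugate coefficients.

\subsection{Norms and pairs of vectors}

For a PS tensor, define
\[
\rho(\F):=\max_{\|x\|=1}|\F[x;x]|,\qquad
\|\F\|_\sigma:=\max_{\|y^k\|=\|z^k\|=1}|\F[y^1,\dots,y^d;z^1,\dots,z^d]|.
\]
If $\F$ is CPS, let $\lmin(\F)$ and $\lmax(\F)$ be the minimum and maximum of
$\F[x;x]$ on the unit sphere. They are its extreme
C-eigenvalues~\cite[Section 4]{JLZ16}.

Banach's theorem states that
$\max_{\|x^k\|=1}|L(x^1,\dots,x^d)|=\max_{\|x\|=1}|L(x,\dots,x)|$ for every
symmetric real multilinear form $L$ on $\R^n$ and every symmetric complex
multilinear form $L$ on $\C^n$. Applying it to each half of the arguments, as
in~\cite{JLZ16,DFLW17}, gives
\begin{equation}\label{eq:two}
\|\F\|_\sigma=\max_{\|y\|=\|z\|=1}|\F[y;z]|.
\end{equation}

We shall use the function
\[
N(y,z):=\|y\|\|z\|+\sqrt{\|y\|^2\|z\|^2-|y^\HH z|^2},
\]
which equals $1+\sin\theta$ for unit vectors at angle $\theta$. Let $y,z$ be unit
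vectors, and multiply $z$ by a unimodular scalar so that $y^\HH z\ge0$. Pairs
with the same Gram matrix are unitarily equivalent. Hence there are orthonormal
vectors $u,v$ and numbers $a\ge b\ge0$ with $a^2+b^2=1$ such that
\begin{equation}\label{eq:normal}
y=au+bv,\qquad z=bu+av,\qquad y^\HH z=2ab,\qquad N(y,z)=2a^2.
\end{equation}

\section{Nearly real-valued polynomials and their tensors}\label{sec:real}

We begin with the quantitative form of the characterization.

\begin{theorem}\label{thm:stable}
Let $f$ be a polynomial in $x\in\C^{n-1}$ and $\ov x$, of degree at most $d$ in
each. Let $\F$ be its tensor, and let
$\varepsilon=\sup_x|\im f(x)|/(1+\|x\|^2)^d$. Then
\[
\varepsilon\le\min_{\G\ \mathrm{CPS}}\|\F-\G\|_\sigma
=\tfrac12\|\F-\F^\HH\|_\sigma\le2^{d-1}\varepsilon .
\]
Both constants are best possible for every $n$ and $d$.
\end{theorem}

In particular, $\varepsilon=0$ if and only if $\F$ is CPS, which
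is~\cite[Theorem 3.1]{JLZ16}. The proof uses a lemma whose content is classical.
Part (i) is a case of the Lie norm estimate for complexified forms~\cite{S74}.
Part (ii) translates an inequality of Duffin and Schaeffer~\cite{DS38}, and we
prove it by the usual comparison with a reciprocal polynomial
(cf.~\cite{AR55}). The constant $2^{d-1}$ can also be derived from the
complexification estimates in~\cite{MST99}.

\begin{lemma}\label{lem:two}
(i) If $\F$ is PS, then $|\F[y;z]|\le\rho(\F)N(y,z)^d$ for all $y,z$.\\
(ii) If $\F$ is CPS and $y,z$ are as in~\eqref{eq:normal}, then
$|\F[y;z]|\le2^{d-1}(a^{2d}+b^{2d})\rho(\F)$.
\end{lemma}
\begin{proof}
By homogeneity we may assume~\eqref{eq:normal} in both parts. Consider the
polynomial
\[
P(t)=2^{-d}\F(\underbrace{\ov u+t\ov v,\dots,\ov u+t\ov v}_d,
\underbrace{tu+v,\dots,tu+v}_d).
\]
For $\tau=b/a\in[0,1]$ we have $\F[y;z]=(2a^2)^dP(\tau)$. For $|t|=1$ we have
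$P(t)=t^d\F[x;x]$, where $x=(u+\ov tv)/\sqrt2$ is a unit vector. The maximum
principle gives (i).

For (ii) we may assume $\rho(\F)=1$. If $|\lambda|>1$, then $\lambda-P$ has no
zero in the closed unit disc. On the unit circle $t^{-d}P(t)$ is real, so
$|\ov\lambda t^{2d}-P(t)|=|\lambda-P(t)|$ there. The maximum principle for the
quotient gives $|\ov\lambda\tau^{2d}-P(\tau)|\le|\lambda-P(\tau)|$. Take $\lambda$
with the same argument as $P(\tau)$ and let $|\lambda|\to1$. This yields
$|P(\tau)|-\tau^{2d}\le1-|P(\tau)|$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The tensor $\mathcal V=(\F-\F^\HH)/(2\ii)$ is CPS, and
$\mathcal V[x;x]=\im\F[x;x]$. The scalar multiples of the vectors $\binom1x$ are
dense in $\C^n$, so $\rho(\mathcal V)=\varepsilon$. By~\eqref{eq:two} and
Lemma~\ref{lem:two}(ii),
$\varepsilon\le\|\mathcal V\|_\sigma\le2^{d-1}\varepsilon$. If $\G$ is CPS, then
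$\F-\F^\HH=(\F-\G)-(\F-\G)^\HH$. Thus
$\|\mathcal V\|_\sigma\le\|\F-\G\|_\sigma$, with equality for
$\G=(\F+\F^\HH)/2$.

The lower bound is attained by $\F=\ii\I$. For $f(x)=\ii\re\big((2x_1)^d\big)$ we
have $\varepsilon=1$ and $\mathcal V[e_1;e_2]=2^{d-1}$, so the upper bound is
attained too.
\end{proof}

\section{Eigenvalues and the spectral norm}\label{sec:eig}

The next result describes everything that the extreme C-eigenvalues determine
about the spectral norm.

\begin{theorem}\label{thm:range}
Fix $n$, $d$ and real numbers $\lambda_-\le\lambda_+$. The spectral norms of the
CPS tensors in $\C^{n^{2d}}$ with $\lmin=\lambda_-$ and $\lmax=\lambda_+$ form
exactly the interval
\[
\big[\,\rho,\ \max\{\rho,\,2^{d-2}(\lambda_+-\lambda_-)\}\,\big],
\qquad \rho=\max\{|\lambda_-|,|\lambda_+|\}.
\]
\end{theorem}
\begin{proof}
Put $c=(\lambda_++\lambda_-)/2$ and $r=(\lambda_+-\lambda_-)/2$. A tensor $\F$
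as in the statement satisfies $\rho(\F-c\I)=r$ and $\rho(\F)=|c|+r=\rho$, and
clearly $\|\F\|_\sigma\ge\rho$. Take $y,z$ as in~\eqref{eq:normal} and let
$q=(2ab)^d\in[0,1]$. Expand $(a^2+b^2)^d$ and apply the arithmetic--geometric
mean inequality to terms in symmetric positions. This gives
$1\ge a^{2d}+b^{2d}+(2^d-2)(ab)^d$, that is,
\[
2^{d-1}(a^{2d}+b^{2d})\le q+2^{d-1}(1-q).
\]
By Lemma~\ref{lem:two}(ii) applied to $\F-c\I$,
\[
|\F[y;z]|\le|c|q+r\big(q+2^{d-1}(1-q)\big)=q\rho+(1-q)2^{d-1}r.
\]
Together with~\eqref{eq:two}, this proves the upper bound.

We now show that the whole interval occurs. Let
$A=\diag(\lambda_+,\lambda_-,\dots,\lambda_-)$. The tensor with
$\F[y;z]=(y^\HH Az)(y^\HH z)^{d-1}$ attains the left endpoint. The form
\begin{equation}\label{eq:extremal}
c\|x\|^{2d}+r\re\big((2\ov{x_1}x_2)^d\big)
\end{equation}
has range $[\lambda_-,\lambda_+]$ on the sphere, and its tensor satisfies
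$\F[e_1;e_2]=2^{d-1}r$. It therefore attains the right endpoint.

If $r=0$, the endpoints coincide. If $r>0$, the tensors in question are the
image of the set of CPS tensors outside the line $\R\I$ under the continuous map
\[
\G\mapsto\lambda_-\I+\frac{2r\,(\G-\lmin(\G)\I)}{\lmax(\G)-\lmin(\G)} .
\]
The denominator is positive by Lemma~\ref{lem:two}(i). The domain is connected,
because CPS tensors form a real space of dimension at least four. Hence all
intermediate values occur.
\end{proof}

\begin{corollary}\label{cor:nonneg}
If $d\ge2$ and $\F$ is CPS with $\F[x;x]\ge0$ for all $x$, then
$\|\F\|_\sigma\le2^{d-2}\lmax(\F)$, and the constant is best possible. Thus
Banach's identity holds for all nonnegative forms when $d=2$, and fails for some
nonnegative form whenever $d\ge3$.
\end{corollary}

\begin{example}
For $d=2$ and $c=r=1$, the form~\eqref{eq:extremal} is nonnegative, with
$\F[e_1;e_1]=\F[e_2;e_2]=1$ and $\F[e_1;e_2]=2$. By the Cauchy--Schwarz
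inequality it is not a sum of squared moduli of holomorphic forms. It is covered
by Corollary~\ref{cor:nonneg} but not by~\cite[Theorem 5.5]{JLZ16}.
\end{example}

The sum-of-squares assumption can also be relaxed in higher degrees. Every tensor
$\sum_j\alpha_j\ov{\mathcal H_j}\otimes\mathcal H_j$ with $\mathcal H_j$
symmetric and $\alpha_j\ge0$ satisfies the following hypothesis.

\begin{proposition}\label{prop:block}
If $\F$ is CPS and $\F[x^1,\dots,x^d;x^1,\dots,x^d]\ge0$ for all
$x^1,\dots,x^d$, then $\|\F\|_\sigma=\lmax(\F)$.
\end{proposition}
\begin{proof}
For $t\in\C$ let $x^k=y-te^{2\pi\ii k/d}z$. The symmetrization of
$x^1\otimes\dots\otimes x^d$ is $y^{\otimes d}-t^dz^{\otimes d}$. Hence
$\F[y;y]-2\re(t^d\F[y;z])+|t|^{2d}\F[z;z]\ge0$ for all $t$. It follows that
$|\F[y;z]|^2\le\F[y;y]\F[z;z]$, and~\eqref{eq:two} completes the proof.
\end{proof}

\section{Extending Banach's theorem to all partial-symmetric tensors}
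\label{sec:banach}

The exponential loss in~\eqref{eq:extremal} occurs when the two halves of the
arguments are orthogonal. Our main theorem shows that the mismatch between the
two halves accounts for all of the loss, apart from a factor of order $\sqrt d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$\F\in\C^{n^{2d}}$ be PS and let $y^k,z^k\in\C^n$ for $k=1,\dots,d$. If a
Hermitian matrix $X$ satisfies $\frac1d\sum_ky^k(y^k)^\HH\preceq X$ and
$\frac1d\sum_kz^k(z^k)^\HH\preceq X$, then
\begin{equation}\label{eq:trace}
|\F[y^1,\dots,y^d;z^1,\dots,z^d]|\le C\sqrt d\;\rho(\F)\,(\tr X)^d.
\end{equation}
Consequently,
\begin{equation}\label{eq:product}
|\F[y^1,\dots,y^d;z^1,\dots,z^d]|\le C\sqrt d\;\rho(\F)\prod_{k=1}^dN(y^k,z^k).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:paired}
Let $h_d$ be the least constant such that, for every $n$ and every CPS tensor
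$\F\in\C^{n^{2d}}$,
\[
\max_{\|x^k\|=1}|\F[x^1,\dots,x^d;x^1,\dots,x^d]|\le h_d\max_{\|x\|=1}|\F[x;x]|.
\]
Then $\frac12\sqrt d\le h_d\le C\sqrt d$. Moreover,
$h_d\le2^{-d}\binom{2d}d$ and $h_2=3/2$.
\end{corollary}

To prove the theorem, we write the symmetrization of each half of the arguments
as an integral of tensor powers, and apply Lemma~\ref{lem:two}(i) under the
integral. A preliminary change of variables ensures that all but two coordinates
contribute only a constant factor. We fix
\[
m=10^4,\qquad\delta=\tfrac1{120},
\]
and make no attempt to optimize constants. In the next two subsections $n>m$. We
regard $\C^2\subset\C^m\subset\C^n$ as the spans of the leading coordinates, and
$z'$ denotes the orthogonal projection of $z$ onto $\C^2$.

\subsection{A kernel estimate}

For $0<s\le1/2$, define
\begin{equation}\label{eq:B}
B=\diag(\sqrt{1-s},\sqrt s,\dots,\sqrt s),\qquad
\Delta(y,z)=\tfrac12\big(\|y\|^2+\|z\|^2\big)-N(By,Bz).
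\end{equation}

\begin{lemma}\label{lem:kernel}
(i) $\Delta\ge0$, and $\sqrt\Delta$ is $1$-Lipschitz on $\C^n\times\C^n$.\\
(ii) For $y\in\C^2$ we have
$\int_{\C^2}e^{-\delta\Delta(y,z)}\dd z\le C(1+\|y\|)$, uniformly in $s$.
\end{lemma}
\begin{proof}
(i) We first note that
\[
N(y,z)=\max_{u,v\text{ orthonormal}}2\re\big((y^\HH u)(v^\HH z)\big).
\]
Indeed, the maximum is at least $N(y,z)$ by~\eqref{eq:normal}, after absorbing
the phase of $z$ into $v$. It is at most $N(y,z)$ by Lemma~\ref{lem:two}(i) with
$d=1$, because $\rho(2uv^\HH)=1$. Thus $\Delta$ is the minimum of the real
quadratic forms
\[
Q_{u,v}(y,z)=\tfrac12\big(\|y\|^2+\|z\|^2\big)-2\re\big((y^\HH Bu)(v^\HH Bz)\big).
\]
For orthonormal $u,v$,
\[
2\|Bu\|\|Bv\|\le\|Bu\|^2+\|Bv\|^2=2s+(1-2s)(|u_1|^2+|v_1|^2)\le1 .
\]
Hence $0\le Q_{u,v}(y,z)\le\|y\|^2+\|z\|^2$. Each $\sqrt{Q_{u,v}}$ is therefore a
$1$-Lipschitz seminorm, and their minimum is $1$-Lipschitz.

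(ii) The Hopf map
$y\mapsto(|y_1|^2-|y_2|^2,\,2\re\ov{y_1}y_2,\,2\im\ov{y_1}y_2)$ sends the uniform
distribution on the unit sphere of $\C^2$ to that on $S^2\subset\R^3$. Let $p,q$
be the images of unit vectors $y,z\in\C^2$, and put $\beta=1-2s$. Then
\[
\|By\|^2=\tfrac12(1+\beta p_1),\qquad\|Bz\|^2=\tfrac12(1+\beta q_1),\qquad
|\det(By,Bz)|=\tfrac14\sqrt{1-\beta^2}\,\|p-q\| .
\]
Since $N(By,Bz)=\|By\|\|Bz\|+|\det(By,Bz)|$ on $\C^2$, we obtain
\[
N(By,Bz)\le\tfrac12+\tfrac14\Big(\beta(p_1+q_1)+\sqrt{1-\beta^2}\,\|p-q\|\Big)
\le1-\tfrac1{16}\|p+q-2\beta e_1\|^2 .
\]
For the last step, the vectors $(p+q,\|p-q\|)$ and
$2(\beta e_1,\sqrt{1-\beta^2})$ of $\R^4$ both have length $2$, so the middle
expression equals $1$ minus one sixteenth of their squared distance. For
$r,t\ge0$ it follows that
\[
\Delta(ry,tz)\ge\tfrac12(r-t)^2+\tfrac{rt}{16}\|q-q^0\|^2,\qquad q^0=2\beta e_1-p .
\]
A ball of radius $\epsilon$ in $\R^3$ meets $S^2$ in a set of normalized measure
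at most $\epsilon^2$. So for $A>0$ the mean of $e^{-A\|q-q^0\|^2}$ over
$q\in S^2$ is at most $\min\{1,1/A\}$. In polar coordinates, the integral in (ii)
at a point of norm $r$ is at most
\[
C\int_0^\infty e^{-\delta(r-t)^2/2}\min\{1,(rt)^{-1}\}\,t^3\dd t\le C(1+r).
\]
Here we use the first term of the minimum for $r\le1$ and the second for $r>1$.
\end{proof}

\subsection{Symmetric products as integrals of tensor powers}

Bargmann's reproducing formula~\cite{Ba61} states that, for every polynomial $p$
on $\C^m$,
\begin{equation}\label{eq:bargmann}
\pi^{-m}\int_{\C^m}p(\ov\xi)\,e^{\zeta^\T\xi-\|\xi\|^2}\dd\xi=p(\zeta).
\end{equation}
We use it only in the first $m$ coordinates, to keep the constants independent of
$n$. In the other coordinates we represent one linear factor at a time.

\begin{lemma}\label{lem:scalar}
Let $\eta$ be uniformly distributed on the circle $|\eta|=16$. There are Borel
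functions $\chi=\chi(a,\eta)$ and $\omega=\omega(a,\eta)$, with
$|\chi|\le2(1+|a|)$ and $|\omega|\le17$, such that for all $a,t\in\C$,
\[
\ex[\chi e^{\omega t}]=a+t,\qquad
\ex|\chi e^{\omega t}|\le
\exp\Big(\frac{|a|^2-1}2-\frac{(|a|-1)^2}4+\re(\ov at)+528|t|^2\Big).
\]
\end{lemma}
\begin{proof}
Suppose first that $a\ge0$. Set
\[
\omega=1+\eta,\qquad\chi=a+2\re\sum_{j\ge1}(-1)^j(a-j)\eta^{-j}.
\]
Then $\ex[\chi\eta^j]=(-1)^j(a-j)$ for all $j\ge0$. Thus
$\ex[\chi e^{\eta t}]=(a+t)e^{-t}$, which is the required identity. Also,
\[
|\chi-a|\le2\max\{1,a\}\sum_{j\ge1}j16^{-j}=\tfrac{32}{225}\max\{1,a\}
<\tfrac17\max\{1,a\}.
\]
If $a\ge1/7$, then $\chi/a$ is a probability density, under which $\eta$ has mean
$(1-a)/a$. Hoeffding's lemma~\cite{H63} states that
$\ex e^Y\le e^{\ex Y+L^2/2}$ for a real random variable with $|Y|\le L$. Taking
$Y=\re(\eta t)$ gives $\ex|\chi e^{\eta t}|\le a\exp(7|1-a||t|+128|t|^2)$, and we
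recall that $a\le e^{a-1}$. If $a<1/7$, then $|\chi|\le2/7<e^{a-1}$ and
$|\eta|\le19(1-a)$. In both cases,
\[
\ex|\chi e^{\eta t}|\le\exp\big(a-1+19|1-a||t|+128|t|^2\big).
\]
Multiply by $e^{\re t}\le e^{a\re t+|1-a||t|}$. The claimed bound follows from
\[
20|1-a||t|\le\tfrac14(a-1)^2+400|t|^2,\qquad
a-1=\tfrac12(a^2-1)-\tfrac12(a-1)^2 .
\]
For a general $a\ne0$, put $\epsilon=a/|a|$ and take
$\chi=\epsilon\chi(|a|,\eta)$ and $\omega=\ov\epsilon(1+\eta)$. Then apply the
case just proved with $\ov\epsilon t$ in place of $t$.
\end{proof}

\begin{lemma}\label{lem:rep}
Let $W=\diag(\mu_1,\dots,\mu_n)$, where $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ and
$\sum_j\mu_j=2$. Suppose that $V:=\sum_{k=1}^dw^k(w^k)^\HH\preceq W$. Then there
are a complex measure $\nu$ on $\C^n$, with finite moments, and a continuous
function $\phi\ge0$ on $\C^2$ such that
\begin{align}
\int z^{\otimes d}\dd\nu(z)
&=\sum_{\pi\in S_d}w^{\pi(1)}\otimes\dots\otimes w^{\pi(d)},\label{eq:a}\\
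\int\psi(z')\,e^{\frac12\|z\|^2+2\delta\|z-z'\|^2}\dd|\nu|(z)
&\le Ce^{-d/2}\int_{\C^2}\psi(z)\phi(z)\dd z
\quad\text{for all Borel }\psi\ge0,\label{eq:b}\\
\int_{\C^2}(1+\|z\|)\phi(z)^2\dd z&\le Cd^{3/2}.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Note that $\mu_j\le2/j$. Let $u^k$ be the projection of $w^k$ onto
$(\C^m)^\perp$. For $\xi\in\C^m$, define
\[
a_k=\xi^\HH w^k,\qquad
T(\xi)=\xi^\HH(I-V)\xi=\|\xi\|^2-\sum_k|a_k|^2,\qquad
S(\xi)=T(\xi)+\sum_k(|a_k|-1)^2 .
\]
Take independent copies $\eta_1,\dots,\eta_d$ of $\eta$. Put
$\chi_k=\chi(a_k,\eta_k)$ and $Z=\sum_k\omega(a_k,\eta_k)u^k$. Let $\phi$ be the
restriction of $e^{-\delta S}$ to $\C^2$, and define $\nu$ by
\[
\int\Psi\dd\nu=\pi^{-m}\int_{\C^m}
\ex\big[\chi_1\cdots\chi_d\,\Psi(\xi+Z)\big]e^{-\|\xi\|^2}\dd\xi .
\]
The measure $|\nu|$ is dominated by the one obtained on replacing each $\chi_k$
by $|\chi_k|$. Since $Z$ is bounded and the $\chi_k$ grow at most linearly in
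$\xi$, all exponential moments of $|\nu|$ are finite.

\medskip\noindent{\em Proof of~\eqref{eq:a}.}
For $\zeta\in\C^n$, Lemma~\ref{lem:scalar} and~\eqref{eq:bargmann} give
\[
\int e^{\zeta^\T z}\dd\nu(z)
=\pi^{-m}\int_{\C^m}\prod_k(\xi^\HH w^k+\zeta^\T u^k)\,
e^{\zeta^\T\xi-\|\xi\|^2}\dd\xi=\prod_k\zeta^\T w^k .
\]
Comparing terms of degree $d$ in $\zeta$ yields
$\int(\zeta^\T z)^d\dd\nu=d!\prod_k\zeta^\T w^k$, which is~\eqref{eq:a}.

\medskip\noindent{\em Proof of~\eqref{eq:b}.}
Let $g$ be an independent standard complex Gaussian vector in $(\C^m)^\perp$,
normalized by $\ex|g_j|^2=1$ for $j>m$. Then
$e^{\|Z\|^2}=\ex_g|e^{2g^\HH Z}|$. Put $t_k=2g^\HH u^k=2g^\HH w^k$. We have
\[
\sum_k|t_k|^2=4g^\HH Vg\le4g^\HH Wg .
\]
Moreover, $\sum_k\ov{a_k}t_k=2g^\HH V\xi$ and $g^\HH W\xi=0$. The Cauchy--Schwarz
inequality for the positive semidefinite matrix $W-V$ gives
\[
\Big|\sum_k\ov{a_k}t_k\Big|=2|g^\HH(W-V)\xi|
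\le2\sqrt{g^\HH Wg\cdot T(\xi)}\le8g^\HH Wg+\tfrac18T(\xi).
\]
Apply Lemma~\ref{lem:scalar} to each factor with $g$ fixed, and then average over
$g$. Since $4\cdot528+8=2120$, we get
\[
\ex\big[|\chi_1\cdots\chi_d|e^{\|Z\|^2}\big]\le
\exp\Big(\frac{\|\xi\|^2-T-d}2-\frac{S-T}4+\frac T8\Big)\,
\ex_ge^{2120\,g^\HH Wg}.
\]
For $j>m$ we have $2120\mu_j<1/2$. The last expectation is therefore
\[
\prod_{j>m}(1-2120\mu_j)^{-1}\le\exp\Big(4240\sum_j\mu_j\Big)\le C,
\]
independently of $n$. Thus
\begin{equation}\label{eq:tail}
\ex\big[|\chi_1\cdots\chi_d|e^{\|Z\|^2}\big]\le
C\exp\big(\tfrac12\|\xi\|^2-\tfrac d2-\tfrac14S(\xi)-\tfrac18T(\xi)\big).
\end{equation}

It remains to integrate out the coordinates $3,\dots,m$. Since $\mu_j\le2/3$ for
$j\ge3$,
\[
\tfrac18T(\xi)\ge\tfrac18\xi^\HH(I-W)\xi\ge\tfrac1{24}\|\xi-\xi'\|^2
=5\delta\|\xi-\xi'\|^2 .
\]
Next, $\sqrt{S(\xi)}$ is the norm of the vector
$\big((|a_k|-1)_k,\,(I-V)^{1/2}\xi\big)$. This vector is a $1$-Lipschitz function
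of $\xi$, because $\xi\mapsto\big((a_k)_k,\,(I-V)^{1/2}\xi\big)$ is a real-linear
isometry. Hence $S(\xi')\le2S(\xi)+2\|\xi-\xi'\|^2$, and
\[
\tfrac14S(\xi)\ge2\delta S(\xi)\ge\delta S(\xi')-2\delta\|\xi-\xi'\|^2 .
\]
Finally, $z=\xi+Z$ satisfies $z'=\xi'$ and
\[
\tfrac12\|z\|^2+2\delta\|z-z'\|^2\le\tfrac12\|\xi\|^2+2\delta\|\xi-\xi'\|^2+\|Z\|^2 .
\]
By these three inequalities and~\eqref{eq:tail}, the left side of~\eqref{eq:b} is
at most
\[
Ce^{-d/2}\int_{\C^m}\psi(\xi')\,e^{-\delta S(\xi')-\delta\|\xi-\xi'\|^2}\dd\xi .
\]
Integration over $\xi-\xi'$ contributes the absolute constant
$(\pi/\delta)^{m-2}$, and~\eqref{eq:b} follows.

\medskip\noindent{\em Proof of~\eqref{eq:c}.}
Write $\xi=rv$, where $r>0$ and $v$ is a unit vector in $\C^2$. Put
$\tau_k=\sqrt d\,|v^\HH w^k|$, so that $\sum_k\tau_k^2\le d$. From
$S(\xi)=\|\xi\|^2+d-2\sum_k|a_k|$ we obtain
\[
S(rv)=(r-\sqrt d)^2+r\sqrt d\,\Big(2-\frac2d\sum_k\tau_k\Big)
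\ge(r-\sqrt d)^2+r\sqrt d\cdot\frac1d\sum_k(\tau_k-1)^2 .
\]
With $A=2\delta r\sqrt d$, convexity of the exponential gives
\[
\phi(rv)^2\le e^{-2\delta(r-\sqrt d)^2}\cdot\frac1d\sum_ke^{-A(\tau_k-1)^2}.
\]
If $v$ is uniform on the sphere, then $\tau_k$ is distributed as $\ell\sqrt U$,
where $\ell=\sqrt d\,\|(w^k)'\|$ and $U$ is uniform on $[0,1]$. For $\ell\ge1$
its density is at most $2$, so $\ex e^{-A(\ell\sqrt U-1)^2}\le2\sqrt{\pi/A}$. The
same bound holds for $0\le\ell\le1$, where the expectation is nondecreasing in
$\ell$. The left side of~\eqref{eq:c} is thus at most
\[
Cd^{-1/4}\int_0^\infty(1+r)r^{5/2}e^{-2\delta(r-\sqrt d)^2}\dd r
\le Cd^{-1/4}d^{7/4}=Cd^{3/2}.\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Padding with zeros does not change $\rho(\F)$, so we may assume $n>m$. By
replacing $X$ with $X+\epsilon I$ and letting $\epsilon\to0$, we may assume that
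$X$ is positive definite. After a common scaling of the vectors and a unitary
change of basis, $X=\diag(\gamma_1,\dots,\gamma_n)$ with
$\gamma_1\ge\dots\ge\gamma_n>0$ and $\tr X=1$.

Take $s=\min\{1/2,1-\gamma_1\}$ in~\eqref{eq:B}, and let $W=B^{-1}XB^{-1}$. If
$\gamma_1\le1/2$, then $W=2X$. Otherwise its diagonal entries are $\mu_1=1$ and
$\mu_j=\gamma_j/(1-\gamma_1)$ for $j\ge2$. In both cases $W$ is as required in
Lemma~\ref{lem:rep}. Apply that lemma to the vectors $B^{-1}y^k/\sqrt d$ to get
$(\nu_1,\phi_1)$, and to the vectors $B^{-1}z^k/\sqrt d$ to get
$(\nu_2,\phi_2)$. By~\eqref{eq:a} and partial symmetry,
\[
\F[y^1,\dots,y^d;z^1,\dots,z^d]
=\frac{d^d}{(d!)^2}\iint\F[By;Bz]\dd\ov{\nu_1}(y)\dd\nu_2(z).
\]
Lemma~\ref{lem:two}(i) and the inequality $t^d\le(d/e)^de^t$ for $t\ge0$ give
\[
|\F[By;Bz]|\le\rho(\F)(d/e)^d
\exp\big(\tfrac12\|y\|^2+\tfrac12\|z\|^2-\Delta(y,z)\big).
\]
By Lemma~\ref{lem:kernel}(i),
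\[
\Delta(y,z)\ge2\delta\Delta(y,z)\ge
\delta\Delta(y',z')-2\delta\|y-y'\|^2-2\delta\|z-z'\|^2 .
\]
We can now apply~\eqref{eq:b} in each variable to obtain
\[
|\F[y^1,\dots,y^d;z^1,\dots,z^d]|\le C\rho(\F)\frac{(d/e)^{2d}}{(d!)^2}
\iint_{\C^2\times\C^2}e^{-\delta\Delta(y,z)}\phi_1(y)\phi_2(z)\dd y\dd z .
\]
The fraction is at most $1/(2\pi d)$ by Stirling's inequality. In the integral,
use $2\phi_1(y)\phi_2(z)\le\phi_1(y)^2+\phi_2(z)^2$ and the symmetry of $\Delta$.
By Lemma~\ref{lem:kernel}(ii) and~\eqref{eq:c}, the integral is at most
$Cd^{3/2}$. This proves~\eqref{eq:trace}.

To deduce~\eqref{eq:product}, observe that for a pair as in~\eqref{eq:normal} the
matrix
\[
yy^\HH+(a^2-b^2)vv^\HH=zz^\HH+(a^2-b^2)uu^\HH
\]
dominates both $yy^\HH$ and $zz^\HH$, and has trace $2a^2=N(y,z)$. We may assume
that all $y^k,z^k$ are nonzero, and scale them so that $\|y^k\|=\|z^k\|$ and
$N(y^k,z^k)=1$. Each pair then has such a dominating matrix $X_k$ of trace one.
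Apply~\eqref{eq:trace} with $X=\frac1d\sum_kX_k$.
\end{proof}

\subsection{Sharpness}

The product in~\eqref{eq:intro} is needed for every choice of angles.

\begin{example}
The form $(2\ov{x_1}x_2)^d$ has $\rho(\F)=1$. Let $y^k=a_ke_1+b_ke_2$ and
$z^k=b_ke_1+a_ke_2$ be unit vectors with $a_k\ge b_k\ge0$. Then
$\F[y^1,\dots,y^d;z^1,\dots,z^d]=\prod_k2a_k^2=\prod_kN(y^k,z^k)$. The CPS tensor
$(\F+\F^\HH)/2$ also has $\rho=1$, and attains at least half of this value.
\end{example}

To see that the factor $\sqrt d$ is also needed, we use a homogenized Chebyshev
polynomial. These are familiar test functions for polarization constants; see,
e.g., Janson~\cite{J18}.

\begin{proof}[Proof of Corollary~\ref{cor:paired}]
Since $N(x,x)=\|x\|^2$, inequality~\eqref{eq:product} gives $h_d\le C\sqrt d$.
Clearly $h_1=1$. For $d\ge2$, consider the CPS tensor with
\[
\F[x;x]=\re\big((|x_1|+\ii|x_2|)^{2d}\big)
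=\sum_{j=0}^d(-1)^j\binom{2d}{2j}|x_1|^{2d-2j}|x_2|^{2j}.
\]
It has $\rho(\F)=1$. Let $j=\lfloor d/2\rfloor$ of the vectors $x^k$ equal $e_2$
and let the others equal $e_1$. Using
$4^k/(2\sqrt k)\le\binom{2k}k\le4^k/\sqrt{\pi k}$, we find
\[
h_d\ge\frac{\binom{2d}{2j}}{\binom dj^2}
=\frac{\binom{2d}d}{\binom{2j}j\binom{2d-2j}{d-j}}
\ge\frac{\pi\sqrt{j(d-j)}}{2\sqrt d}\ge\frac{\sqrt d}2 .
\]
For $d=2$ the first fraction is $3/2$.

For the remaining upper bound, let $\F$ be any CPS tensor. The function
\[
L(v^1,\dots,v^{2d})=\binom{2d}d^{-1}\sum_{|J|=d}\F[(v^i)_{i\in J};(v^i)_{i\notin J}]
\]
is a symmetric real multilinear form on $\R^{2n}$ with diagonal $\F[x;x]$. By
Banach's theorem, as in~\cite[Theorem 5.2]{JLZ16}, $|L|\le\rho(\F)$ on unit
vectors. Put $v^{2k-1}=v^{2k}=e^{\ii\vartheta_k}x^k$ and average over independent
uniform phases $\vartheta_k$. Only the $2^d$ sets $J$ containing one index from
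each pair survive. Hence $h_d\le2^{-d}\binom{2d}d$, which equals $3/2$ for $d=2$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Individual coefficients of nearly real-valued polynomials}

Let $f$, $\F$ and $\varepsilon$ be as in Theorem~\ref{thm:stable}. Suppose that
the index tuples $I$ and $J$ differ in $r$ positions. Apply that theorem
and~\eqref{eq:product} to $(\F-\F^\HH)/(2\ii)$, with standard basis vectors as
arguments. This gives
\[
\tfrac12\big|\F_{IJ}-\ov{\F_{JI}}\big|\le
\min\big\{2^{d-1},\,C\sqrt d\;2^r\big\}\,\varepsilon .
\]
For large $d$, entries near the diagonal are thus exponentially more stable than
the worst entry. In particular, $|\im\F_{II}|\le C\sqrt d\,\varepsilon$. The
Chebyshev tensor above, multiplied by $\ii$, shows that this order is attained.

\subsection{Rank-one decompositions with small coefficients}

Fu, Jiang and Li~\cite[Theorem 3.2]{FJL18} proved that every CPS tensor is a real
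combination of rank-one CPS tensors. For products of squared moduli of linear
forms, we can bound the coefficients. For any unit vectors $x^1,\dots,x^d$, there
are finitely many unit vectors $v^j$ and real numbers $c_j$ such that
\[
\prod_{k=1}^d|x^\HH x^k|^2=\sum_jc_j|x^\HH v^j|^{2d}\quad\text{for all }x\in\C^n,
\qquad\sum_j|c_j|\le C\sqrt d .
\]
Indeed, $\rho$ is a norm on the real space of CPS tensors. Its dual unit ball is
the convex hull of the functionals $\F\mapsto\pm\F[v;v]$ with $\|v\|=1$. By
Corollary~\ref{cor:paired}, the functional
$\F\mapsto\F[x^1,\dots,x^d;x^1,\dots,x^d]$ lies in $h_d$ times this ball.
Evaluating the resulting identity at $\F=x^{\otimes d}\otimes\ov x^{\otimes d}$
gives the decomposition.

\section{Conclusion}\label{sec:con}

We have measured how well a conjugate polynomial controls its tensor, with bounds
that do not depend on the dimension. Table~\ref{table} compares the results with
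those of Jiang, Li and Zhang.

\begin{table}[h]
\centering
\begin{tabular}{|l p{38mm} p{40mm} p{54mm}|}
\hline
Sec. & Subject & In \cite{JLZ16} & Here\\ \hline
\ref{sec:real} & Real-valuedness & Exact characterization &
Stability with best constant $2^{d-1}$\\
\ref{sec:eig} & Banach's identity & Sums of squared moduli &
Nonnegative quartics; nonnegative paired forms in all degrees\\
\ref{sec:eig} & Spectral norm & A counterexample &
Exact range given $\lmin$ and $\lmax$\\
\ref{sec:banach} & Paired arguments & Not treated &
Optimal loss $\Theta(\sqrt d)$\\
\ref{sec:banach} & Arbitrary angles & Not treated &
Loss $C\sqrt d\prod_k(1+\sin\theta_k)$\\ \hline
\end{tabular}
\caption{Summary of the results}\label{table}
\end{table}

The constants in Sections~\ref{sec:real} and~\ref{sec:eig} are exact. In
Theorem~\ref{thm:main} the order of growth is optimal, but the constant $C$
produced by the proof is very large, and we have determined $h_d$ exactly only
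for $d\le2$. We leave open whether the Chebyshev example is always extremal, that
is, whether $h_d=\max_j\binom{2d}{2j}\big/\binom dj^2$.

\end{document}
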